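\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\newtheorem*{theorem*}{Theorem}

\newcommand{\CLS}{\mathsf{CLS}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
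\newcommand{\vp}{\bm{p}}
\newcommand{\vs}{\bm{s}}
\newcommand{\one}{\bm{1}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}

\title{Nash Equilibria in Adversarial Team Games:\\
A Complexity Dichotomy by Numbers of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an \emph{adversarial team game}, players with a common cost randomize independently against a single opponent. Computing an $\epsilon$-approximate Nash equilibrium, with $\epsilon$ given in binary, is $\CLS$-complete (Anagnostides et al., EC '23). The known hard instances have either many team members or many actions for every player.

We show that the problem remains $\CLS$-complete for a team of two in which one member has only \emph{three actions}. This holds for polymatrix games and, separately, for games with all payoffs in $\{0,1\}$. If that member has two actions, the problem can be solved in polynomial time.

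More generally, call the list of the players' numbers of actions the \emph{format} of a game. For games with efficiently computable expected payoffs, we classify every family of formats that is closed under removing actions and team members. The problem is $\CLS$-complete if the family contains one of three explicit sequences of formats, and is solvable in polynomial time otherwise. The hardness of two of the three sequences is new.
\end{abstract}

\section{Introduction}

A Nash equilibrium of a two-player zero-sum game can be found by linear programming. Much of the theory of equilibrium computation asks how far one can depart from that setting before efficient algorithms are lost.

One of the mildest departures is to split one of the two players into a \emph{team}. The members have the same objective, but must randomize independently. These \emph{adversarial team games} were analyzed by \citet{vSK}. \citet{AKPVM} proved that computing an approximate Nash equilibrium in them is complete for $\CLS$, the class of \citet{DP} that is now known to equal $\PPAD\cap\PLS$ \citep{FGHS}. Their hard instances are the identical-interest games of \citet{BR}.

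The lower bound has since been sharpened in two ways. \citet{APSY25} showed that two team members suffice if all three players have many actions. \citet{APY} showed that two actions per member suffice if there are many members. Both results hold for polymatrix games. In both, no single member controls more than half of the team's degrees of freedom, so the instances are far from two-player games. This leaves open, for example, a matrix game in which the minimizer is joined by one teammate with a handful of options.

\begin{question}\label{q:main}
For which numbers of players and actions is it hard to compute a Nash equilibrium of an adversarial team game?
\end{question}

\subsection{Our Contributions}

A game has \emph{format} $(m_1,\dots,m_n;k)$ if team member $i$ has $m_i$ actions and the adversary has $k$ actions. Throughout, the precision $\epsilon$ is given in binary. Our first result is that a teammate with three actions already makes the problem as hard as the general one.

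\begin{theorem*}[Formal Version in Theorem~\ref{thm:hard} and Corollary~\ref{cor:winlose}]
Computing an $\epsilon$-approximate Nash equilibrium is $\CLS$-complete for the formats $(3,N;N)$, and for the formats $(2,2,N;N)$, where $N$ is part of the input. Each statement holds for polymatrix games and, separately, for games with payoffs in $\{0,1\}$.
\end{theorem*}

Such an instance of format $(3,N;N)$ can consist of just three zero-one matrices. One member chooses the matrix, the other chooses a column, and the adversary chooses a row. The binary encoding of $\epsilon$ is needed, because games with bounded payoffs admit a fully polynomial-time approximation scheme \citep{AKPVM}.

These two sequences of formats turn out to be the only ones that were missing. Call a family of formats \emph{hereditary} if it is closed under removing actions and team members. We answer Question~\ref{q:main} for all such families, under the usual assumption that expected payoffs can be computed in polynomial time.

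\begin{theorem*}[Formal Version in Theorem~\ref{thm:main}]
Let $\calF$ be a hereditary family of formats. If $\calF$ contains one of the three sequences
\[
\bigl(\underbrace{2,\dots,2}_{N};1\bigr)_{N\ge1},\qquad
(3,N;N)_{N\ge1},\qquad (2,2,N;N)_{N\ge1},
\]
then computing an $\epsilon$-approximate Nash equilibrium of a game with format in $\calF$ is $\CLS$-complete. Otherwise it can be done in time polynomial in the size of the game and $\log(1/\epsilon)$.
\end{theorem*}

The theorem of \citet{AKPVM} is the case in which $\calF$ contains every format. We use their membership result as it stands, and we take the hardness of the first sequence from \citet{APY}.

The hardness proof has two main ingredients. The first is a linear program with two parameters whose value imitates any efficiently computable smooth function on the square, up to a known quadratic term. The large team member and the adversary solve this program, while the rest of the team chooses the parameters. The second is a reduction from rational to zero-one payoffs that adds actions to \emph{only two} players. It stores the original payoffs in a Schur complement, in such a way that the incentives of all other players are preserved.

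\subsection{Further Related Work}

The closest result on games is that of \citet{APSY25}, whose instances have format $(N,N;2N+1)$. The use of an adversary to enforce linear constraints on the team comes from that paper and from \citet{HMN}. When both teams have two players, the problem is $\PPAD$-complete \citep{APSY26,BCCH}.

The closest result in optimization is in a recent preprint \citep[Theorem~6.1(i)]{Cubic}. It shows that finding an approximate KKT point of a quadratic over a box is $\CLS$-complete even with two negative Hessian eigenvalues. So it is already known that two nonconvex directions can carry $\CLS$-hardness, and our polymatrix theorem is a counterpart of this for games. We need the convex part to be a linear program, and we give a direct construction that does not use that result.

Several of our tools have precedents. The folding recurrence is the sawtooth approximation of the square used by \citet{Yar}. Enforcing many discrete choices with one concave term goes back to \citet{PV} and \citet{Mat}. Taking a maximum of local pieces over shifted grids follows the ``mesa'' construction of \citet{FGHSqp}. \citet{Mehta} used linear programs with two parameters to prove hardness for bimatrix games of constant rank.

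For general-sum bimatrix games, \citet{AKV} reduced rational payoffs to zero-one payoffs through a subgame that generates powers of two. We borrow that idea. Our construction is different, since it must keep the game zero-sum and cannot give the small players more actions. Coefficient size in quadratic programming is studied by \citet{DFI}.

Our algorithms adapt known techniques. Support enumeration against a player with few actions was used by \citet{HHMS} to compute minmax values. Bisection over a one-parameter family of linear programs was used by \citet{AGMS} for rank-one games.

\section{Preliminaries}

This section defines the problem and states the results that we use. We write $\norm{\cdot}$ for the Euclidean norm, and $\one$ and $J$ for all-ones vectors and matrices. A number is \emph{polynomially long} if its binary encoding has polynomial length.

\subsection{Adversarial Team Games}

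There are $n$ team members, with action sets $[m_1],\dots,[m_n]$, and an adversary with action set $[k]$. The team minimizes a rational-valued function $U$ of the action profile, and the adversary maximizes it. We extend $U$ multilinearly to mixed strategies $\vx=(\vx_1,\dots,\vx_n)$ and $\vy$. A profile $(\vx,\vy)$ is an \emph{$\epsilon$-approximate Nash equilibrium} ($\epsilon$-NE) if
\[
U(\vx_i',\vx_{-i},\vy)\ge U(\vx,\vy)-\epsilon
\quad\text{and}\quad
U(\vx,\vy')\le U(\vx,\vy)+\epsilon
\qquad\text{for all } i,\ \vx_i',\ \vy'.
\]
The game is \emph{polymatrix} if $U$ is a sum of terms that each depend on at most two players. It is \emph{win-lose} if $U$ takes values in $\{0,1\}$ on pure profiles. For a matrix $A$, we write $\val A$ for the value of the zero-sum game in which the row player maximizes.

\begin{definition}[Hereditary Family]
A set $\calF$ of formats $(m_1,\dots,m_n;k)$ is \emph{hereditary} if it is closed under reordering team members, deleting team members, and replacing any entry by a smaller positive integer.
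\end{definition}

We use the input model of \citet{AKPVM}. It covers explicit payoff tables and polymatrix games.

\begin{assumption}[Polynomial Expectation Property]\label{ass:exp}
The numbers of players and actions are polynomial in the input size, and $U(\vx,\vy)$ can be evaluated exactly in polynomial time at rational profiles.
\end{assumption}

\begin{quote}
\textbf{\underline{\textsc{Nash}$(\calF)$ Problem.}}\\
\textsc{Input:} An adversarial team game that satisfies Assumption~\ref{ass:exp} and whose format is promised to be in $\calF$, and a rational $\epsilon>0$ in binary.\\
\textsc{Output:} An $\epsilon$-NE.
\end{quote}

\begin{theorem}[\citealp{AKPVM}]\label{thm:member}
Under Assumption~\ref{ass:exp}, computing an $\epsilon$-NE of an adversarial team game is in $\CLS$.
\end{theorem}

\begin{theorem}[\citealp{vSK}]\label{thm:vsk}
If $\vx$ is a global minimizer of $\vx\mapsto\max_{\vy}U(\vx,\vy)$, then $(\vx,\vy)$ is an exact Nash equilibrium for some $\vy$.
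\end{theorem}

\subsection{Background on Optimization}

A point $\vu\in[0,1]^d$ is a \emph{$\delta$-KKT point} of $f$ if, for every $j$, we have $\partial_jf(\vu)\le\delta$ whenever $u_j>0$, and $\partial_jf(\vu)\ge-\delta$ whenever $u_j<1$.

\begin{theorem}[{\citealp[Theorem~4.1]{FGHS}}]\label{thm:kkt}
The following problem is $\CLS$-hard. The input consists of $\delta,L>0$ and arithmetic circuits for $f$ and $\nabla f$ that can be evaluated in polynomial time. It is promised that $f$ is continuously differentiable on $[0,1]^2$ with the given gradient, and that $f$ and $\nabla f$ are $L$-Lipschitz there. The output is a $\delta$-KKT point of $f$.
\end{theorem}

\begin{theorem}[{\citealp[Main Theorem~3 and Lemma~2.2]{APY}}]\label{thm:bilinear}
Given a multilinear polynomial $f$ of degree two and $\delta>0$ in binary, it is $\CLS$-hard to find a $\delta$-KKT point of $f$ on $[0,1]^d$.
\end{theorem}

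The next lemma converts these statements to the form we need. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:round}
Let $\nabla f$ be $L$-Lipschitz on $[0,1]^d$, with $L\ge1$, and let $0<\delta\le1$. Suppose that $\partial_jf(\vu)(e-u_j)\ge-\delta^2/(8Ld)$ for all $j\in[d]$ and $e\in\{0,1\}$. Then $\vu$ can be rounded in polynomial time to a $\delta$-KKT point.
\end{lemma}

A polynomial as in Theorem~\ref{thm:bilinear} is the cost function of a polymatrix game of format $(2,\dots,2;1)$. The hypothesis of Lemma~\ref{lem:round} then says exactly that $\vu$ is an approximate equilibrium. This gives the following.

\begin{corollary}\label{cor:binary}
Computing an $\epsilon$-NE of a polymatrix game of format $(2,\dots,2;1)$ is $\CLS$-hard.
\end{corollary}

In Theorem~\ref{thm:kkt} we may replace $f$ by $(f-f(\bm0))/L$ and rescale $\delta$. We then call $f$ \emph{normalized}: $f(\bm0)=0$, $\norm{\nabla f}\le1$, and $\nabla f$ is $1$-Lipschitz. By Lemma~\ref{lem:round} it is $\CLS$-hard, given a normalized $f$ and $\alpha\in(0,1]$, to find $\vu\in[0,1]^2$ with
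\begin{equation}\label{eq:VI}
\ip{\nabla f(\vu)}{\vu'-\vu}\ge-\alpha\qquad\text{for all }\vu'\in[0,1]^2. \tag{VI}
\end{equation}

Finally, we use two classical facts.

\begin{fact}[{Hoffman's bound; \citealp[Theorem~10.5]{Sch}}]\label{fact:hoffman}
Given a feasible rational system of linear inequalities, one can compute in polynomial time a number $H$ with the following property. Every point that violates each inequality by at most $\nu\ge0$ is within $\ell_\infty$-distance $H\nu$ of a feasible point.
\end{fact}

\begin{fact}[\citealp{Ren}]\label{fact:ren}
Feasibility over $\R$ of a rational system of polynomial inequalities, of fixed degree and in a fixed number of variables, can be decided in polynomial time.
\end{fact}

\section{The Complexity of Adversarial Team Games by Format}

This section proves the dichotomy, Theorem~\ref{thm:main}, in four steps.
\begin{itemize}
\item Section~\ref{sec:lp} represents a smooth function on the square by a linear program (Proposition~\ref{prop:lp}).
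\item Section~\ref{sec:game} turns that program into a polymatrix game (Theorem~\ref{thm:hard}).
\item Section~\ref{sec:winlose} makes all payoffs zero or one (Theorem~\ref{thm:winlose}).
\item Section~\ref{sec:alg} gives algorithms for all remaining formats.
\end{itemize}

\subsection{From a Smooth Function to a Linear Program via Folding}\label{sec:lp}

For a vector $\vw$, let $\vu(\vw)$ denote its first two coordinates.

\begin{proposition}\label{prop:lp}
Let $f$ be normalized, and let $h=2^{-r-4}$ for an integer $r\ge1$. There are a function $F:[0,1]^2\to\R$ and an integer $K\ge1$, computable in time polynomial in $r$ and the size of $f$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $\vu,\vu'\in[0,1]^2$,
\begin{equation}\label{eq:Fupper}
F(\vu')-F(\vu)\le\ip{\nabla f(\vu)}{\vu'-\vu}+7h\norm{\vu'-\vu}+2\norm{\vu'-\vu}^2 .
\end{equation}
\item Given also $\eta\in(0,1]$ in binary, one can compute in polynomial time an affine function $c$ and inequalities describing a polytope $P$. All variables are nonnegative and have explicit upper bounds, $\vu(P)=[0,1]^2$, and for all $\vu\in[0,1]^2$,
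\begin{equation}\label{eq:lift}
F(\vu)\le\min\{c(\vw):\vw\in P,\ \vu(\vw)=\vu\}-K\norm{\vu}^2\le F(\vu)+\eta .
\end{equation}
\end{enumerate}
\end{proposition}

It is important that $K$ does not depend on $\eta$, because we will need $\eta$ to be much smaller than $1/K$. The rest of this subsection proves the proposition.

\paragraph{The function $F$.}
Let $g(\vu)\defeq f(\vu)+\norm{\vu}^2+u_1+u_2+3$. For a grid point $\vz\in h\Z^2\cap[0,1]^2$, let $T_{\vz}$ be the tangent plane of $g$ at $\vz$. Since $\nabla f$ is $1$-Lipschitz,
\[
\tfrac12\norm{\vu-\vz}^2\le g(\vu)-T_{\vz}(\vu)\le\tfrac32\norm{\vu-\vz}^2 .
\]
The slopes of $T_{\vz}$ are $\partial_jf(\vz)+2z_j+1\in[0,4]$. Its constant term $T_{\vz}(\bm0)$ lies in $[0,3]$, by the display at $\vu=\bm0$. Round these three coefficients down to multiples of $h^2/32$, and call the resulting affine function $\ell_{\vz}$. Define
\[
G(\vu)\defeq\max_{\vz}\ell_{\vz}(\vu)\in[0,12],
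\qquad
F(\vu)\defeq G(\vu)-\norm{\vu}^2-u_1-u_2-3 .
\]

Suppose that $\vz$ attains the maximum at $\vu$. A nearest grid point $\vz_0$ has $\norm{\vu-\vz_0}^2\le h^2/2$. Hence
\[
\tfrac12\norm{\vu-\vz}^2\le g(\vu)-\ell_{\vz}(\vu)\le g(\vu)-\ell_{\vz_0}(\vu)\le\tfrac34h^2+\tfrac3{32}h^2,
\]
and therefore
\begin{equation}\label{eq:near}
G(\vu)=\ell_{\vz}(\vu)\quad\Longrightarrow\quad\norm{\vu-\vz}\le2h .
\end{equation}

To prove \eqref{eq:Fupper}, let $\vz$ attain the maximum at $\vu'$. Since $G(\vu)\ge\ell_{\vz}(\vu)$,
\[
F(\vu')-F(\vu)\le\ip{\nabla\ell_{\vz}-\vu-\vu'-\one}{\vu'-\vu}.
\]
Up to a rounding error of norm at most $h$, the first vector equals $\nabla f(\vz)+(\vz-\vu)+(\vz-\vu')$. Its distance from $\nabla f(\vu)$ is thus at most $h+2\norm{\vz-\vu}+\norm{\vz-\vu'}\le7h+2\norm{\vu'-\vu}$. This proves (i).

\paragraph{Folding chains.}
A \emph{chain} of length $M\ge r+2$ with input $t_0\in[0,1)$ has variables $t_i^+,t_i^-\ge0$ for $i\in[M]$, subject to the linear constraints
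\begin{equation}\label{eq:chain}
t_i^+-t_i^-=2t_{i-1}-1,\qquad t_i\defeq t_i^++t_i^-\le1 .
\end{equation}
Every solution satisfies
\begin{equation}\label{eq:sq}
t_i^2=(2t_{i-1}-1)^2+4t_i^+t_i^- .
\end{equation}
Equivalently, $4t_{i-1}(1-t_{i-1})=(1-t_i)+4t_i^+t_i^-+t_i(1-t_i)$. Multiplying by $4^{-i}$ and summing over $i$ gives
\begin{equation}\label{eq:identity}
t_0-\sum_{i=1}^M4^{-i}(1-t_i)=t_0^2+\sum_{i=1}^M4^{1-i}\,t_i^+t_i^-+4^{-M}t_M(1-t_M).
\end{equation}
So the affine expression on the left approximates $t_0^2$ and also penalizes every product $t_i^+t_i^-$.

The \emph{exact fold} is the solution in which all these products vanish. We denote it by $\tau_i^\pm$ and $\tau_i$. Thus $\tau_0=t_0$ and $\tau_i=|2\tau_{i-1}-1|$. Write $2^rt_0=\kappa+\xi$ with $\kappa\in\Z$ and $\xi\in[0,1)$. We call $\kappa$ the \emph{cell} of $t_0$ and $\xi$ its \emph{position}. The following elementary facts are proved in Appendix~\ref{app}.

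\begin{lemma}\label{lem:fold}
The exact fold has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\xi\in[\frac18,\frac78]$, then $\tau_i\ge h$ for all $i\in[r]$, and $\kappa$ can be computed in polynomial time from the signs of $2\tau_{i-1}-1$, $i\in[r]$.
\item If $\xi\notin[\frac18,\frac78]$, then $\tau^+_{r+2}\ge h$.
\item If $\xi\in[\frac5{16},\frac7{16}]$, then $\tau_i\ge h$ for all $i\in[r+2]$, and $\tau^+_{r+2}=0$.
\end{enumerate}
\end{lemma}

\paragraph{One program for each shift.}
Fix a \emph{shift} $\vs\in\{0,h,\dots,31h\}^2$. A grid point \emph{belongs to} $\vs$ if it has the form
\begin{equation}\label{eq:class}
\vz=h(32\bm\kappa+12\cdot\one)-\vs,\qquad\bm\kappa\in\Z^2 .
\end{equation}
Every grid point belongs to exactly one of the $32^2$ shifts. We build a program that never overestimates $G$, and that recovers $\ell_{\vz}$ near each $\vz$ belonging to $\vs$.

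For $j=1,2$, introduce a chain $(t_{j,i}^\pm)_i$ with input $t_{j,0}=(u_j+s_j)/2$. Define the affine expression
\[
Q\defeq\sum_{j=1}^2\Bigl(4t_{j,0}-4\sum_{i=1}^M4^{-i}(1-t_{j,i})-2s_ju_j-s_j^2\Bigr).
\]
By \eqref{eq:identity}, every solution of the two chains satisfies
\begin{equation}\label{eq:Q}
Q\ge\norm{\vu}^2+4^{-r}\pi,\qquad\text{where }\pi\defeq\sum_{j=1}^2\sum_{i=1}^{r+2}t_{j,i}^+t_{j,i}^- .
\end{equation}
The exact folds satisfy $Q\le\norm{\vu}^2+2\cdot4^{-M}$.

Expand the coefficients of $\ell_{\vz}$ in binary, so that
\[
\ell_{\vz}(\vu)=\sum_{o\in O}d_o(\vz)\lambda_o(\vu),\qquad d_o(\vz)\in\{0,1\}.
\]
Here each $\lambda_o$ is one of $1,u_1,u_2$ multiplied by a power of two in $[h^2/32,4]$. In particular $0\le\lambda_o\le4$ on the square.

Consider the following polynomial-time computation. It reads the $2r$ signs of Lemma~\ref{lem:fold}(a), recovers the pair of cells $\bm\kappa$, and forms $\vz$ by \eqref{eq:class}. It outputs the \emph{negated} digits $1-d_o(\vz)$, where all digits are taken to be $0$ if $\vz\notin[0,1]^2$. Convert this computation to a Boolean circuit and push the negations to the inputs. The result has only binary AND and OR gates. Its inputs are the $4r$ literals $(j,i,\pm)$, meaning ``$2\tau_{j,i-1}-1$ has sign $\pm$''. Let $S$ bound both $|O|$ and the number of nodes, for all shifts. The circuits do not depend on $M$.

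Introduce a variable $v_\gamma\in[0,1]$ for each node $\gamma$, writing $v_o$ for the node of output $o$. Introduce also a variable $\omega_o\in[0,4]$ for each $o\in O$. The constraints are
\begin{align*}
h\,v_\gamma&\le t_{j,i}^\pm+t_{1,r+2}^++t_{2,r+2}^+ &&\text{if $\gamma$ is the literal $(j,i,\pm)$},\\
v_\gamma&\le v_{\gamma'},\quad v_\gamma\le v_{\gamma''} &&\text{if $\gamma=\gamma'\wedge\gamma''$},\\
v_\gamma&\le v_{\gamma'}+v_{\gamma''} &&\text{if $\gamma=\gamma'\vee\gamma''$},\\
\omega_o&\ge\lambda_o(\vu)-4v_o &&\text{for $o\in O$}.
\end{align*}
Finally, set
\[
K_1\defeq(8/h)^{r+2},\qquad K_0\defeq12\cdot4^rS2^SK_1/h,\qquad
\Phi_{\vs}\defeq K_0Q+\sum_{o\in O}\omega_o .
\]

\begin{lemma}\label{lem:shift}
Fix $\vu\in[0,1]^2$ and a shift $\vs$.
\begin{enumerate}[label=(\alph*)]
\item Some feasible assignment has $\Phi_{\vs}\le K_0\norm{\vu}^2+G(\vu)+2K_04^{-M}$.
\item If a grid point $\vz$ belongs to $\vs$ and $\norm{\vu-\vz}\le2h$, then every feasible assignment has $\Phi_{\vs}\ge K_0\norm{\vu}^2+\ell_{\vz}(\vu)$.
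\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the exact folds. It suffices to achieve $\sum_o\omega_o\le G(\vu)$. If one of the two positions is outside $[\frac18,\frac78]$, then Lemma~\ref{lem:fold}(b) allows us to set every $v_\gamma=1$ and every $\omega_o=0$. Otherwise, set each $v_\gamma$ to the truth value of $\gamma$. This is feasible by Lemma~\ref{lem:fold}(a). Set $\omega_o=(1-v_o)\lambda_o(\vu)$. Then $\sum_o\omega_o$ is either $0$ or $\ell_{\vz}(\vu)$ for a grid point $\vz$, and both are at most $G(\vu)$.

(b) We have $2^rt_{j,0}=(u_j+s_j)/(32h)$. By \eqref{eq:class}, the cells of the two inputs are $\bm\kappa$, and their positions lie in $[\frac{10}{32},\frac{14}{32}]$. So Lemma~\ref{lem:fold}(c) applies, and on the signs of the exact folds the circuit outputs $1-d_o(\vz)$.

Take any feasible assignment. For either chain, let $e_i\defeq|t_i-\tau_i|$, so that $e_0=0$. For $i\in[r+2]$, the bound $\tau_i\ge h$ and \eqref{eq:sq} give
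\[
h\,e_i\le|t_i^2-\tau_i^2|\le4e_{i-1}+4\pi .
\]
By induction, $e_i\le(8/h)^i\pi$. Since $t_i^\pm=\frac12\bigl(t_i\pm(2t_{i-1}-1)\bigr)$, we obtain
\[
|t_i^\pm-\tau_i^\pm|\le\tfrac12e_i+e_{i-1}\le K_1\pi .
\]

In the constraint of a false literal, all three terms on the right vanish for the exact folds. Hence $v_\gamma\le3K_1\pi/h$ for every false literal. A false AND gate has a false input, and a false OR gate has two. By induction, $v_\gamma\le2^S\cdot3K_1\pi/h$ for every false node. Output $o$ is false exactly when $d_o(\vz)=1$, so
\[
\sum_o\omega_o\ge\ell_{\vz}(\vu)-12S2^SK_1\pi/h=\ell_{\vz}(\vu)-K_04^{-r}\pi .
\]
Adding $K_0$ times \eqref{eq:Q} proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}(ii)]
Choose the least $M\ge r+2$ with $2K_04^{-M}\le\eta$. The variables of $P$ are $\vu\in[0,1]^2$, a separate copy of the variables above for each shift, and one more variable $\vartheta\in[0,2K_0+13]$. The constraints are those above, together with $\vartheta\ge\Phi_{\vs}$ for every $\vs$.

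By Lemma~\ref{lem:shift}(a), the value $\vartheta=K_0\norm{\vu}^2+G(\vu)+\eta$ is attainable for every $\vu$. Conversely, let $\vz$ attain $G(\vu)$. By \eqref{eq:near}, Lemma~\ref{lem:shift}(b) applies to the shift to which $\vz$ belongs. So $\vartheta\ge K_0\norm{\vu}^2+G(\vu)$ throughout $P$. Now \eqref{eq:lift} holds with $c(\vw)\defeq\vartheta-u_1-u_2-3$ and $K\defeq K_0+1$.
\end{proof}

\subsection{The Polymatrix Game and CLS-Hardness}\label{sec:game}

It remains to subtract $K\norm{\vu}^2$ inside a game. No player can multiply her own strategy by itself, so the small team members hold a second copy of $\vu$.

\begin{theorem}\label{thm:hard}
Computing an $\epsilon$-NE is $\CLS$-complete for polymatrix adversarial team games of format $(3,N;N)$, and for those of format $(2,2,N;N)$.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:member}. For hardness we reduce from \eqref{eq:VI}. Take the least $r\ge1$ with $h\le\alpha/30$, and obtain $F$ and $K$ from Proposition~\ref{prop:lp}. Then set
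\[
\beta\defeq\frac{\alpha}{6K+12},\qquad\eta\defeq\frac{\alpha\beta}6,\qquad\epsilon\defeq\frac{\alpha\beta}{24},
\]
and obtain $P$ and $c$.

\emph{The game.} Let $W\supseteq P$ be the simplex of nonnegative vectors whose coordinate sum is at most the sum of the upper bounds in $P$. The actions of the large member are the vertices of $W$. We identify her mixed strategy with its mean $\vw\in W$.

In the first format, the small member has the actions $(0,0)$, $(2,0)$ and $(0,2)$. In the second format, each of the two small members chooses one coordinate from $\{0,1\}$. In both cases the mean $\vp$ ranges over a polygon $\Pi\supseteq[0,1]^2$.

Describe the polytope $\widehat P\defeq\{(\vp,\vw):\vw\in P,\ \vp=\vu(\vw)\}\subseteq\Pi\times W$ by affine inequalities $\Lambda_b(\vp,\vw)\le0$, $b\in[k]$, and include the trivial one $\Lambda_1\equiv0$. The adversary chooses $b$, and the payoff is
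\[
U(\vp,\vw,b)\defeq\psi(\vp,\vw)+R\,\Lambda_b(\vp,\vw),\qquad
\psi(\vp,\vw)\defeq c(\vw)-K\ip{\vp}{\vu(\vw)} .
\]
This formula is affine in each player's strategy, so it agrees with the multilinear extension. It is a sum of terms involving at most two players. Duplicating actions does not affect the problem, so we may assume that the large member and the adversary have equally many.

To define $R$, consider for $(\vp',\vw')\in\widehat P$ the quadratic polynomial
\[
\Psi_{\vp',\vw'}(\vp,\vw)\defeq\psi(\vp,\vw)-K\ip{\vp'-\vp}{\vu(\vw')-\vu(\vw)} .
\]
Its coefficients and the domain $\Pi\times W$ have polynomially long bounds. So we can compute a number $L'$ such that all these polynomials are $L'$-Lipschitz on $\Pi\times W$ in the $\ell_\infty$-norm. Let $H$ be given by Fact~\ref{fact:hoffman} for $\widehat P$, and set $R\defeq HL'$.

\emph{Decoding.} Let $(\vp,\vw,\vy)$ be an $\epsilon$-NE, and let $\nu\defeq\max_b\Lambda_b(\vp,\vw)\ge0$. By linear programming, compute a point $(\bar\vp,\bar\vw)\in\widehat P$ nearest to $(\vp,\vw)$ in the $\ell_\infty$-norm. Its distance is at most $H\nu$. We claim that $\bar\vp$ solves \eqref{eq:VI}.

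Fix $(\vp',\vw')\in\widehat P$. The only term of $U$ that couples $\vp$ and $\vw$ is $-K\ip{\vp}{\vu(\vw)}$, so
\[
U(\vp',\vw',\vy)=U(\vp',\vw,\vy)+U(\vp,\vw',\vy)-U(\vp,\vw,\vy)-K\ip{\vp'-\vp}{\vu(\vw')-\vu(\vw)} .
\]
We bound the terms as follows.
\begin{itemize}[noitemsep]
\item $U(\vp',\vw',\vy)\le\psi(\vp',\vw')$, because $(\vp',\vw')$ is feasible.
\item $U(\vp',\vw,\vy)\ge U(\vp,\vw,\vy)-2\epsilon$. Indeed, $U$ is affine in $\vp$, so the change is the sum of the effects of at most two unilateral deviations.
\item $U(\vp,\vw',\vy)\ge U(\vp,\vw,\vy)-\epsilon$, by the condition for the large member.
\item $U(\vp,\vw,\vy)\ge\psi(\vp,\vw)+R\nu-\epsilon$, by the condition for the adversary.
\end{itemize}
Together with the choice of $R$, these give
\[
\psi(\vp',\vw')\ge\Psi_{\vp',\vw'}(\vp,\vw)+R\nu-4\epsilon
\ge\Psi_{\vp',\vw'}(\bar\vp,\bar\vw)-4\epsilon
=\psi(\bar\vp,\bar\vw)-K\norm{\vp'-\bar\vp}^2-4\epsilon .
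\]
By \eqref{eq:lift}, $\psi(\bar\vp,\bar\vw)\ge F(\bar\vp)$. Also, for each $\vp'\in[0,1]^2$ we can choose $\vw'$ with $\psi(\vp',\vw')\le F(\vp')+\eta$. Hence
\begin{equation}\label{eq:Flower}
F(\vp')-F(\bar\vp)\ge-K\norm{\vp'-\bar\vp}^2-\eta-4\epsilon\qquad\text{for all }\vp'\in[0,1]^2 .
\end{equation}
Given $\vu'\in[0,1]^2$, take $\vp'=\bar\vp+\beta(\vu'-\bar\vp)$, so that $\norm{\vp'-\bar\vp}\le\sqrt2\beta$. Combining \eqref{eq:Fupper} with \eqref{eq:Flower} and dividing by $\beta$ yields
\[
\ip{\nabla f(\bar\vp)}{\vu'-\bar\vp}\ge-10h-(2K+4)\beta-\frac{\eta+4\epsilon}{\beta}\ge-\alpha .\qedhere
\]
\end{proof}

\subsection{From Rational to Win-Lose Payoffs via a Schur Complement}\label{sec:winlose}

The payoffs above differ exponentially in size. The next theorem removes this feature from any explicitly given game. Apart from the game notation, the symbols in this subsection are independent of the preceding two.

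\begin{theorem}\label{thm:winlose}
Let $\Gamma$ be a game of format $(m_1,\dots,m_{n-1},N;k)$, given by its payoff table, and let $\epsilon>0$. One can compute in polynomial time a win-lose game $\Gamma'$ of some format $(m_1,\dots,m_{n-1},N';k')$ and a number $\epsilon'>0$ such that every $\epsilon'$-NE of $\Gamma'$ yields, in polynomial time, an $\epsilon$-NE of $\Gamma$.
\end{theorem}

Clearing denominators and adding a constant, we may assume that the payoffs are integers in $[0,V]$. Let $\vp$ denote a strategy profile of the first $n-1$ members. It induces a $k\times N$ matrix game $A(\vp)$ between the adversary (rows) and the last member (columns). The new game will have the form
\[
A'(\vp)=\begin{pmatrix}J&B(\vp)\\ C&M\end{pmatrix},\qquad
B=\begin{pmatrix}B_1&B_2\end{pmatrix},\qquad
C=\begin{pmatrix}C_1\\ C_2\end{pmatrix},\qquad
M=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix}.
\]
We call the first $k$ rows and the first $N$ columns \emph{main}, and the others \emph{auxiliary}. The first auxiliary block encodes the payoffs. The second keeps the probability of the main actions small.

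\paragraph{Generating powers of $-2$.}
Let $q\ge5$ be the least integer coprime to $6$ with $2^{q-1}\ge V$. Every integer in $[0,V]$ has an expansion $\sum_{j=0}^{q-1}d_j(-2)^j$ with $d_j\in\{0,1\}$. Define a zero-one matrix $T$, indexed by $\Z_q\times\Z_3$, by
\[
(T\phi)(j,l)=\phi(j,l)+\phi(j,l+1)+\phi(j+1,l).
\]
All its row and column sums are $3$.

The characters of $\Z_q\times\Z_3$ form an orthogonal eigenbasis of $T$. The eigenvalues are $1+\omega+\zeta$, where $\omega^3=\zeta^q=1$. If $\omega=1$, the modulus is at least $1$. Otherwise it equals $|\zeta-\omega^2|$, which is at least $2\sin(\pi/(3q))\ge1/q$ because $3\nmid q$. So $T$ is invertible, and the spectral norm of $T^{-1}$ is at most $q$.

Let $\chi$ be the indicator vector of $\{q-1\}\times\Z_3$. Since $q$ is odd, $T$ maps the vector $\phi(j,l)=(-2)^j$, $0\le j<q$, to $(2^q+1)\chi$. Therefore
\begin{equation}\label{eq:powers}
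(T^{-1}\chi)(j,l)=\theta\,(-2)^j,\qquad\theta\defeq1/(2^q+1).
\end{equation}

\paragraph{The first block.}
Let $M_0$ be block diagonal with $2N$ copies of $T$. Its order is $D\defeq6qN$. Set $M_1\defeq J-M_0$ and $d\defeq D-3$. The row and column sums of $M_1$ are $d$, and
\[
M_1^{-1}=\tfrac1{3d}J-M_0^{-1}.
\]
The matrix $M_1$ acts as $-M_0$ on the orthogonal complement of $\one$, so $M_1^{-1}$ also has spectral norm at most $q$.

Column $a\in[N]$ of $C_1$ equals $\chi$ on copy $a$ and is zero elsewhere. For a pure profile $\vp$, define row $b$ of $B_1(\vp)$ as follows. In copy $a\in[N]$, put the $j$th digit of $A(\vp)_{ba}$ at position $(j,0)$, and zeros elsewhere. Then put ones in the last $N$ copies until the row sum is exactly $qN$. By \eqref{eq:powers}, $B_1(\vp)M_0^{-1}C_1=\theta A(\vp)$.

\paragraph{The second block.}
Let $E\defeq qD^2$, and let $M_2\defeq J-I$ have order $2E+1$. Then $M_2^{-1}=\frac1{2E}J-I$. Every row of $B_2$ and every column of $C_2$ has ones in its first $E$ positions and zeros elsewhere. Thus $B_2M_2^{-1}C_2=-\frac E2J$.

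\medskip
This defines a win-lose game $\Gamma'$ of polynomial size. Put $\rho_1\defeq\frac12-\frac{qN}d$ and $\rho_2\defeq\frac12-\frac3d$. Both lie in $[\frac14,\frac12-\frac3d]$. The formulas above give
\begin{gather}
B(\vp)M^{-1}\one=(1-\rho_1)\one,\qquad\one^\top M^{-1}C=(1-\rho_2)\one^\top,\label{eq:balance}\\
S(\vp)\defeq J-B(\vp)M^{-1}C=\theta A(\vp)+\Bigl(1+\frac E2-\frac{qN}d\Bigr)J.\label{eq:schur}
\end{gather}
Taking expectations, these identities hold for mixed $\vp$ too. Let $\sigma\defeq\val S(\vp)$, so that $E/2\le\sigma\le E$. Let $\mu\defeq\one^\top M^{-1}\one=\frac Dd+\frac{2E+1}{2E}$. We write $|\vz|$ for the sum of the entries of $\vz$.

\begin{lemma}\label{lem:interior}
For every mixed $\vp$, the matrix game $A'(\vp)$ has value $v=(\mu+\rho_1\rho_2/\sigma)^{-1}\ge\frac13$. Each of its two players has an optimal strategy that gives probability at least $1/(dE)$ to every auxiliary action.
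\end{lemma}

\begin{proof}
Scale optimal strategies of $S=S(\vp)$ to get $\vz,\vy\ge\bm0$ with
\[
|\vz|=\rho_1/\sigma,\quad S\vz\le\rho_1\one,\qquad
|\vy|=\rho_2/\sigma,\quad\vy^\top S\ge\rho_2\one^\top .
\]
Extend them by $\vz_\circ\defeq M^{-1}(\one-C\vz)$ and $\vy_\circ^\top\defeq(\one^\top-\vy^\top B)M^{-1}$.

Both $|\vz|$ and $|\vy|$ are at most $(1-6/d)/E$. The entries of $M_1^{-1}C_1$ and $B_1M_1^{-1}$ have absolute value at most $q\sqrt D\le qD$. So the entries of $\vz_\circ$ and $\vy_\circ$ in the first block are at least
\[
\frac1d-\frac{qD}E=\frac1d-\frac1D\ge\frac3{dE}.
\]
By the formula for $M_2^{-1}$, their entries in the second block are at least
\[
\frac1{2E}-\frac{\max\{|\vz|,|\vy|\}}2\ge\frac3{dE}.
\]

The auxiliary entries of $A'(\vp)(\vz,\vz_\circ)$ equal $1$. By \eqref{eq:balance}, its main entries are $S\vz+(1-\rho_1)\one\le\one$. In the same way, $(\vy,\vy_\circ)^\top A'(\vp)\ge\one^\top$. Again by \eqref{eq:balance}, the entries of each extended vector sum to $\mu+\rho_1\rho_2/\sigma\le3$. Dividing by this sum gives two mixed strategies that certify the value $v$ and have the required lower bounds.
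\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:winlose}]
Consider an $\epsilon'$-NE of $\Gamma'$, consisting of $\vp$, a column strategy $(\vz,\vz_\circ)$ and a row strategy $(\vy,\vy_\circ)$. We show that $(\vp,\hat\vz,\hat\vy)$ is an approximate equilibrium of $\Gamma$, where $\hat\vz\defeq\vz/|\vz|$ and $\hat\vy\defeq\vy/|\vy|$. Below, $O^*(\epsilon')$ denotes a number or vector bounded entrywise in absolute value by $(2^qEk)^{c_0}\epsilon'$, for an absolute constant $c_0$.

\emph{The auxiliary actions are almost tight.} Every row has payoff at most $v+2\epsilon'$ against the column strategy. The average of these payoffs under the optimal row strategy of Lemma~\ref{lem:interior} is at least $v$. So each auxiliary row has payoff within $2dE\epsilon'$ of $v$. The same argument applies to columns. That is,
\[
C\vz+M\vz_\circ=v\one+O^*(\epsilon'),\qquad
\vy^\top B+\vy_\circ^\top M=v\one^\top+O^*(\epsilon').
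\]
Since $M^{-1}$ has spectral norm at most $q$, it follows that
\begin{equation}\label{eq:aux}
\vz_\circ=M^{-1}(v\one-C\vz)+O^*(\epsilon'),\qquad
\vy_\circ^\top=(v\one^\top-\vy^\top B)M^{-1}+O^*(\epsilon').
\end{equation}

\emph{The main actions have enough probability.} By \eqref{eq:aux} and \eqref{eq:balance}, we have $1=|\vz|+|\vz_\circ|=\rho_2|\vz|+v\mu+O^*(\epsilon')$. Using the formula for $v$, and arguing symmetrically for $\vy$,
\begin{equation}\label{eq:mass}
|\vz|=v\rho_1/\sigma+O^*(\epsilon'),\qquad|\vy|=v\rho_2/\sigma+O^*(\epsilon').
\end{equation}
The leading terms are at least $1/(12E)$. We take $\epsilon'$ small enough that $|\vz|,|\vy|\ge1/(24E)$.

\emph{The last member and the adversary.} By \eqref{eq:aux}, the payoffs of the main rows are $S\vz+v(1-\rho_1)\one+O^*(\epsilon')$. They are at most $v+2\epsilon'$, so $S\vz\le v\rho_1\one+O^*(\epsilon')$. By \eqref{eq:mass}, $S\hat\vz\le\sigma\one+O^*(\epsilon')$. Applying \eqref{eq:schur}, and arguing symmetrically for the columns, we get
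\[
A(\vp)\hat\vz\le(\val A(\vp))\one+O^*(\epsilon'),\qquad
\hat\vy^\top A(\vp)\ge(\val A(\vp))\one^\top-O^*(\epsilon').
\]
So neither of these two players can gain more than $O^*(\epsilon')$ in $\Gamma$.

\emph{The other members.} Let $\vp'$ be a unilateral deviation from $\vp$, and let $\Delta\defeq B(\vp')-B(\vp)$. The deviation changes the cost in $\Gamma'$ by $\vy^\top\Delta\vz_\circ\ge-\epsilon'$. By \eqref{eq:balance}, $\Delta M^{-1}\one=\bm0$. Hence \eqref{eq:aux} and \eqref{eq:schur} give
\[
\vy^\top\Delta\vz_\circ=-\vy^\top\Delta M^{-1}C\vz+O^*(\epsilon')
=\theta\,|\vy|\,|\vz|\;\hat\vy^\top\bigl(A(\vp')-A(\vp)\bigr)\hat\vz+O^*(\epsilon').
\]
So the same deviation gains at most $O^*(\epsilon')$ in $\Gamma$.

It therefore suffices to take $\epsilon'=\min\{\epsilon,1\}\cdot(2^qEk)^{-c_1}$ for a large enough absolute constant $c_1$. This number is polynomially long.
\end{proof}

The games of Theorem~\ref{thm:hard} have at most four players, so their payoff tables have polynomial size. Applying Theorem~\ref{thm:winlose} and duplicating actions gives the following.

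\begin{corollary}\label{cor:winlose}
Computing an $\epsilon$-NE is $\CLS$-complete for win-lose adversarial team games of format $(3,N;N)$, and for those of format $(2,2,N;N)$.
\end{corollary}

\subsection{The Algorithms and the Dichotomy}\label{sec:alg}

Both algorithms concern a bounded number of players. Under Assumption~\ref{ass:exp} we can then write out the payoff table in polynomial time. After rescaling $\epsilon$, we assume that the payoffs lie in $[0,1]$.

\begin{proposition}[A Teammate with Two Actions]\label{prop:bisect}
An $\epsilon$-NE of a game of format $(2,N;k)$ can be computed in time polynomial in the size of the game and $\log(1/\epsilon)$.
\end{proposition}

\begin{proof}
If the first member plays her second action with probability $p$, the other two players face a matrix game $A(p)=A(0)+p\Delta$. The entries of $\Delta$ lie in $[-1,1]$. For any rational $p$, linear programming gives optimal strategies $(\vz_p,\vy_p)$. Let $s(p)\defeq\vy_p^\top\Delta\vz_p$ be the resulting slope of the first member's cost.

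If $s(0)\ge0$ or $s(1)\le0$, the corresponding endpoint gives an exact equilibrium. Otherwise, bisection finds $p^-,p^+$ with $s(p^-)<0\le s(p^+)$ and $|p^+-p^-|\le\epsilon/2$. This step does not require $s$ to be continuous.

Let $(\vz^\lambda,\vy^\lambda)$, $\lambda\in[0,1]$, be the segment from $(\vz_{p^-},\vy_{p^-})$ to $(\vz_{p^+},\vy_{p^+})$. In the game $A(p^-)$, the duality gap is $0$ at one end and at most $\epsilon$ at the other. The gap is convex, so it is at most $\epsilon$ on the whole segment. The function $\lambda\mapsto(\vy^\lambda)^\top\Delta\vz^\lambda$ is $4$-Lipschitz, negative at $0$ and nonnegative at $1$. A second bisection finds $\lambda$ at which its absolute value is at most $\epsilon$. Then $(p^-,\vz^\lambda,\vy^\lambda)$ is an $\epsilon$-NE.
\end{proof}

\begin{proposition}[Small Supports]\label{prop:support}
Fix $n,c\ge1$. For games with $n$ team members in which $k\le c$ or $\max_im_i\le c$, an $\epsilon$-NE can be computed in time polynomial in the size of the game and $\log(1/\epsilon)$.
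\end{proposition}

\begin{proof}
We first show that some exact equilibrium has all supports of size at most $s\defeq nc+1$.

Suppose that $k\le c$, and let $\vx$ minimize $\max_{\vy}U(\vx,\vy)$. With $\vx_{-i}$ fixed, member $i$ plays a matrix game with $k$ rows. Such a game has an optimal column strategy with at most $k$ actions in its support. Replace $\vx_i$ by such a strategy, for $i=1,\dots,n$ in turn. The profile remains a global minimizer, so Theorem~\ref{thm:vsk} extends it to an equilibrium.

Suppose instead that $\max_im_i\le c$, and let $(\vx,\vy)$ be any equilibrium. The vector $(U(a,\vx_{-i},\vy))_{i\in[n],a\in[m_i]}$ has at most $nc$ entries and is linear in $\vy$. By Carath\'eodory's theorem, it is also attained by a strategy $\vy'$ that uses at most $s$ actions from the support of $\vy$. These actions are best responses to $\vx$, and the team's incentives are unchanged. So $(\vx,\vy')$ is an equilibrium.

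Now enumerate the polynomially many choices of at most $s$ actions per player. For each choice, the equilibria that use only these actions are described by polynomially many inequalities, of degree at most $n+1$, in at most $(n+1)s$ variables. Fact~\ref{fact:ren} identifies a feasible choice. By bisection on each variable, it also locates a box of side $\delta\defeq\epsilon/(4(n+1)s)$ that contains an equilibrium. Take the upper corner of this box and normalize each player's vector. Each strategy is then within $\ell_1$-distance $2s\delta$ of the equilibrium strategy. Hence no deviation gains more than $4(n+1)s\delta=\epsilon$.
\end{proof}

We can now prove the classification.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\calF$ be a hereditary family of formats. Suppose that at least one of the following holds:
\begin{enumerate}[label=(\arabic*),noitemsep]
\item $(2,\dots,2;1)\in\calF$ for every number of team members;
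\item $(3,N;N)\in\calF$ for every $N$;
\item $(2,2,N;N)\in\calF$ for every $N$.
\end{enumerate}
Then \textsc{Nash}$(\calF)$ is $\CLS$-complete, even for polymatrix games. If none of them holds, then \textsc{Nash}$(\calF)$ can be solved in time polynomial in the size of the game and $\log(1/\epsilon)$, where the polynomial depends on $\calF$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:member}, Corollary~\ref{cor:binary} and Theorem~\ref{thm:hard}.

Suppose that all three conditions fail. By heredity, there is a single constant $c$ such that $\calF$ contains neither $(3,c;c)$, nor $(2,2,c;c)$, nor the format $(2,\dots,2;1)$ with $c$ members. Take a game with format in $\calF$. Discard the members with one action, and order the others so that $2\le m_1\le\dots\le m_n$. By heredity, $n<c$.

If $n\le1$, the game is solved by linear programming. If $k\le c$ or $m_n\le c$, Proposition~\ref{prop:support} applies. In the remaining case, $n\ge2$ and $k,m_n>c$. Since $(2,2,c;c)\notin\calF$, we have $n=2$. Since $(3,c;c)\notin\calF$, we have $m_1=2$. So Proposition~\ref{prop:bisect} applies.
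\end{proof}

\section{Additional Consequences of the Dichotomy}

The classification carries over to two neighboring classes of games.

\paragraph{Win-lose games with a bounded team.}
If the number of team members is bounded, condition (1) of Theorem~\ref{thm:main} cannot hold. Corollary~\ref{cor:winlose} covers the other two conditions. So restricting the payoffs to two values does not move the boundary.

\begin{corollary}
Let $\calF$ be a hereditary family with a bounded number of team members. Restricted to win-lose games, \textsc{Nash}$(\calF)$ is $\CLS$-complete if condition (2) or (3) of Theorem~\ref{thm:main} holds, and is solvable in polynomial time otherwise.
\end{corollary}

\paragraph{Adversarial potential games.}
In this model of \citet{AKPVM}, players have individual objectives, but the effect of each unilateral deviation is measured by a common potential. Suppose that there is one maximizing player, and that the game is given by a potential satisfying Assumption~\ref{ass:exp}. Its approximate equilibria are then those of the team game whose cost is the potential. Every adversarial team game arises in this way, so Theorem~\ref{thm:main} holds for this class as well.

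\section{Conclusions and Open Problems}

Among hereditary families of formats, the $\CLS$-hardness of adversarial team games has three sources. One is a large team. The others are a large matrix game to which one adds either a teammate with three actions or two teammates with two actions each. Every family that avoids all three admits a polynomial-time algorithm.

For win-lose games with unboundedly many members, we have no classification. Condition (1) no longer suffices for our argument, since win-lose games with $k=1$ are easy: any pure profile is either an equilibrium or one deviation away from cost $0$.

\begin{question}
Is there a constant $k$ for which win-lose games with many team members and $k$ adversary actions are $\CLS$-hard under Assumption~\ref{ass:exp}?
\end{question}

Also, the exponent in Proposition~\ref{prop:support} grows with the number of adversary actions. For minmax values, \citet{HHMS} gave evidence that such growth is unavoidable, but an arbitrary equilibrium may be easier to find.

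\begin{question}
For two team members, is computing an $\epsilon$-NE, with $\epsilon$ in binary, fixed-parameter tractable in the number of adversary actions?
\end{question}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\lambda\defeq\delta/(4Ld)\le\frac14$. Round each coordinate of $\vu$ that is within $\lambda$ of $0$ or $1$ to that endpoint, and call the result $\tilde\vu$. The gradient changes by at most $L\lambda\sqrt d\le\delta/4$. If $\tilde u_j>0$, then $u_j>\lambda$, and the hypothesis with $e=0$ gives $\partial_jf(\vu)\le\delta/2$. Hence $\partial_jf(\tilde\vu)\le\delta$. The case $\tilde u_j<1$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
View $\tau_i$ as a function of $t_0$. We claim that it maps each dyadic interval of length $2^{-i}$ affinely onto $[0,1]$. This is clear for $i=0$. If it holds for $i-1$, then $2\tau_{i-1}-1$ changes sign exactly at the midpoint of each such interval, and $\tau_i$ maps each half affinely onto $[0,1]$.

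It follows that $\tau_r\in\{\xi,1-\xi\}$, and so $\tau_{r+1}=|2\xi-1|$. For $i\in[r]$, the function $\tau_i$ is nonnegative and affine with slope $\pm2^i$ on $[\kappa2^{-r},(\kappa+1)2^{-r}]$. Hence $\tau_i\ge2^{i-r}\min\{\xi,1-\xi\}$.

(a) The last bound is at least $2^{-r-2}\ge h$. The $r$ signs are constant on the interior of the interval. Running the recurrence $\tau_{i-1}=(1\pm\tau_i)/2$ backwards from $\tau_r=\frac12$ with these signs gives the midpoint of the interval, and hence $\kappa$.

(b) Here $\tau_{r+1}>\frac34$, so $\tau_{r+2}^+=2\tau_{r+1}-1>\frac12\ge h$.

(c) Here $\tau_{r+1}\in[\frac18,\frac38]$. So $\tau_{r+2}^+=0$ and $\tau_{r+2}\ge\frac14$. Since $h\le\frac1{32}$, the claim follows together with (a).
\end{proof}

\end{document}
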